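# The cost of identifying under-determined mixtures beyond the cumulant bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The second characteristic function (c.f.) identifies a mixture of any number $N$ of independent non-Gaussian sources from $P\ge2$ sensors. We determine how many samples this requires, for fixed $N>P$, when the sources are weakly non-Gaussian. The mixing matrix is drawn from a bounded density. The source laws are unknown, do not depend on the matrix, and have bounded moments up to a fixed order. The noise is Gaussian with unknown covariance. Suppose that the $d$th derivative of every source second c.f., $d\ge3$, reaches modulus $\delta$ near the origin. There is then a phase transition at $NP=\binom{P+d-1}{d}$. Below it, apart from three exceptional sizes, accuracy $\varepsilon$ costs $\Theta(\delta^{-2}\varepsilon^{-2})$ samples in the worst case. Above it, the cost is $\varepsilon^{-2}\exp\Theta(\delta^{-2/(d-2)})$ for sub-Gaussian sources, and heavier tails add at most a logarithmic factor in the exponent. Thus the parameter count that limits a single cumulant tensor also limits every estimator with polynomial sample size. The case of equality is left open.

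*Keywords:* Blind identification; Under-determined mixtures; Characteristic function; Sample complexity; Symmetric tensor rank

## 1. Introduction

A linear mixture of $N$ independent sources received on $P$ sensors is *under-determined* when $N>P$. If no source is Gaussian and no two columns are collinear, the law of the observation determines the mixing matrix up to scale and permutation [1–3]. A single cumulant tensor of order $d$ cannot do so for large $N$, since it has $\binom{P+d-1}{d}$ distinct entries whereas the matrix has $NP$ [4]. We call the inequality $NP\le\binom{P+d-1}{d}$ the *cumulant bound*.

Comon and Rajih [5], building on Taleb [6], went past this bound by using derivatives of the second c.f. Their main motivation was that $N$ is then unrestricted. They also observed that the solution can be unstable, and combined several orders of derivatives to improve it. This leaves a basic question: how many sources can $P$ sensors identify *stably*, by any method?

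We show that the answer is the cumulant bound itself. Let $\delta$ measure non-Gaussianity at order $d$, in the setting of Section 2. Strictly below the bound, three sizes excepted, the worst-case sample size grows like $\delta^{-2}$. This holds even when the cumulants of order $d$ vanish, and when the sources have very different degrees of non-Gaussianity. Above the bound, every estimator needs $\exp(c\,\delta^{-2/(d-2)})$ samples, and for sub-Gaussian sources a c.f. method attains this order of exponent. The $2\times3$ mixture is already in the second regime for $d=3,4$, even without noise.

The closest earlier upper bound is that of Goyal, Vempala and Xiao [7]. It is polynomial in the inverse of a source cumulant, but the order of that cumulant must exceed $2k$, where the $k$th Khatri–Rao power of the matrix has full column rank. They note that such a cumulant is nonzero by the theorem of Marcinkiewicz [8]. Our result shows that this step can hide an exponential cost, and tells when the cost is unavoidable. Robust versions of Kruskal's theorem [9] give polynomial bounds in a smaller range of $N$.

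Exponential lower bounds were obtained by Anderson et al. [10] and, for equally spaced columns, by Xiao et al. [11]. In both works the number of sources tends to infinity. Here the size and conditioning of the matrix stay fixed. For square mixtures, nearly Gaussian sources are studied in [12] and minimax rates in [13].

The proofs draw on two other lines of work. One is the stability of the Marcinkiewicz theorem, studied by Sapogov [14]; we prove the version that we need. The other is the geometry of symmetric tensors of subgeneric rank [15,16], from which we quote one theorem.

## 2. Assumptions and notation

We observe $T$ independent copies of
$$x=As+w\in\mathbb R^P, \tag{1}$$
where $N>P\ge2$ is known and the sources $s_n$ are real and independent. The noise $w$ is centered Gaussian, independent of $s$, with unknown covariance $0\preceq\Sigma\preceq I$. Fix $d\ge3$ and put
$$r=2N+d,\qquad L_k=\binom{P+k-1}{k},\qquad R=\delta^{-1/(d-2)}.$$
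Let $\psi_n(t)=\log E\,e^{\jmath ts_n}$, with $\jmath^2=-1$, and let $\kappa_k(s_n)$ be the $k$th cumulant. The hypotheses are:

**H1** The columns of $A$ are $a_n=\ell_nv_n$, with $|v_n|=1$ and $1/2\le\ell_n\le1$.

**H2** $Es_n^2\le1$ and $Es_n^{2r+2}\le M$, where $M\ge2\cdot4^{r+1}(r+1)!$ is fixed.

**H3** $\sup_{|t|\le1/2}|\psi_n^{(d)}(t)|\ge\delta$ for every $n$.

When stated, we also assume that the sources are sub-Gaussian:

**H4** $E\exp(s_n^2/4)\le2$.

H4 implies the second bound in H2. Under H2, $\operatorname{Re}Ee^{\jmath ts_n}\ge1/2$ on $[-1,1]$, so $\psi_n$ is defined there and has bounded derivatives up to order $r$. H3 holds if $|\kappa_d(s_n)|\ge\delta$. By [8], every non-Gaussian source obeying H2 satisfies H3 for some $\delta>0$.

The sine of the angle is a metric on lines. We call $A$ *$\tau$-separated* if $\sin(a_n,a_m)\ge\tau$ for $n\neq m$, and we measure errors by
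$$\operatorname{dist}(A,B)=\min_{\sigma}\max_n\sin(a_n,b_{\sigma(n)}),$$
where $\sigma$ ranges over permutations.

Let $A$ be drawn from a law $\nu$ with bounded density on the matrices satisfying H1. This law may be concentrated in an arbitrarily small ball. Define $T^*$ as the least $T$ for which some estimator achieves
$$\Pr\{\operatorname{dist}(\hat A,A)\le\varepsilon\}\ge0.9$$
for every fixed $\Sigma$ and every fixed choice of source laws satisfying H2 and H3. The probability is over $A$ and the sample, and the estimator may know $\delta,\varepsilon,\nu$. Define $T^*_{\rm sg}$ likewise with H4 added, so that $T^*_{\rm sg}\le T^*$.

The positive constants $c,C$ may change from line to line. They depend on $P,N,d,M,\nu$, but not on $\delta,\varepsilon,T$.

**Theorem 1.** *The following hold for all sufficiently small $\delta$ and $\varepsilon$.*

*(a) If $NP<L_d$ and $(d,P,N)\notin\{(3,6,9),(4,4,8),(6,3,9)\}$, then*
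$$\frac{c}{\delta^2\varepsilon^2}\le T^*_{\rm sg}\le T^*\le\frac{C}{\delta^2\varepsilon^2}.$$

*(b) If $NP>L_d$, then*
$$\frac{e^{cR^2}}{\varepsilon^2}\le T^*_{\rm sg}\le\frac{e^{CR^2}}{\varepsilon^2},\qquad T^*\le\frac{e^{CR^2\log R}}{\varepsilon^2}.$$

*(c) If $NP>L_d$ and $N(P+1)>L_d+L_2$, then (b) also holds when $w$ is known to be zero.*

*All these statements remain true if H3 is replaced by $|\kappa_d(s_n)|\ge\delta$ and, for even $d$, if the sources are also required to be symmetric.*

**Table 1.** Least $N$ for which Theorem 1 gives an exponential cost.

| $P$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $d=3$ | 3 | 4 | 6 | 8 | 10 | 13 | 16 |
| $d=3$, no noise | 3 | 5 | 7 | 9 | 12 | 15 | 18 |
| $d=4$ | 3 | 6 | 9 | 15 | 22 | 31 | 42 |
| $d=4$, no noise | 3 | 6 | 10 | 15 | 22 | 31 | 42 |

**Example 2.** Take symmetric sub-Gaussian sources with $|\kappa_4|\ge\delta$, at a fixed small accuracy. Four sources on three sensors can be identified from $O(\delta^{-2})$ samples. Three sources on two sensors require $\exp\Theta(1/\delta)$ samples in the worst case, even without noise. For $d=3$, all the sizes $N=3P-3$, $2\le P\le8$, tabulated in [5] lie in the exponential regime.

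## 3. Derivative matching for any number of sources

### 3.1. Description of the algorithm

Let $\Phi_x(u)=Ee^{\jmath u^{\mathsf T}x}$ and $\Psi_x=\log\Phi_x$. We identify symmetric tensors with homogeneous polynomials, and write $a^k$ for $a^{\otimes k}$. For $k\ge3$ the noise disappears from the derivatives of the core equation of [5]:
$$\nabla^k\Psi_x(u)=\sum_{n=1}^N\psi_n^{(k)}(a_n^{\mathsf T}u)\,a_n^k. \tag{2}$$

We use (2) on one of two sets $\Omega$. The first is the real unit ball $\Omega_0$. The second, used under H4, is
$$\Omega_\rho=\Omega_0\cup\{-\jmath u:\ u\in\mathbb R^P,\ |u|\le2\rho\},\qquad\rho\ge1.$$
It includes values of the moment generating function, as in [17]. For two mixtures $x,x'$ put
$$\xi=\max_{d\le k\le r}\ \sup_{u\in\Omega}\|\nabla^k\Psi_x(u)-\nabla^k\Psi_{x'}(u)\|,$$
with the Frobenius norm.

**Lemma 3.** *Let $\zeta=C$ for $\Omega_0$, and $\zeta=e^{C\rho^2}$ for $\Omega_\rho$. If $T\ge\zeta^2$, then with probability at least $0.95$ the derivatives of orders $d,\dots,r$ computed from the empirical c.f. are within $\zeta/\sqrt T$ of the true ones, uniformly on $\Omega$.*

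**Proof.** Consider a monomial in $x$ of degree at most $r$, multiplied by $e^{\jmath u^{\mathsf T}x}$. Its modulus and its Lipschitz constant in $u$ are at most $F(x)=(1+|x|)^{r+1}$ on $\Omega_0$, and at most $F(x)e^{2\rho|x|}$ on the imaginary ball. These envelopes have $L^2$ norms at most $C$ and $e^{C\rho^2}$.

The maximal inequality for Lipschitz families [18, Example 19.7 and Corollary 19.35] therefore bounds the expected uniform error of the sample means by $C/\sqrt T$ and $e^{C\rho^2}/\sqrt T$, respectively.

Each derivative of $\Psi_x$ is a polynomial in the corresponding expectations, divided by a power of $\Phi_x$. Now $|\Phi_x|\ge2^{-N}e^{-1/2}$ on $\Omega_0$, and $\Phi_x\ge e^{-2N\rho}$ on the imaginary ball by Jensen's inequality. Markov's inequality concludes. □

Let $\mathcal C$ be a class of mixtures. Their derivatives are continuous on the compact set $\Omega$, so $\mathcal C$ contains a sequence that is dense for $\xi$.

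**Algorithm DM($\mathcal C,\Omega$)**

1. Compute the empirical derivatives of orders $d,\dots,r$ on $\Omega$.
2. Find the first member of the dense sequence whose derivatives are uniformly within $2\zeta/\sqrt T$ of them.
3. Return its mixing matrix. If a step fails, return any matrix.

If the true mixture belongs to $\mathcal C$, the selected one satisfies $\xi\le3\zeta/\sqrt T$ with probability at least $0.95$. Hence, for $K\ge1$,
$$\operatorname{dist}\le K\xi\ \text{ on }\mathcal C\times\mathcal C\quad\Longrightarrow\quad T\ge(3K\zeta/\varepsilon)^2\ \text{ samples suffice}. \tag{3}$$
We make no claim about running time.

### 3.2. Stability

The next lemma is a quantitative form of the cancellation used in [5,6].

**Lemma 4.** *If two mixtures have $\tau$-separated matrices $A$ and $B$, then for every $n$ and $u\in\Omega$,*
$$|\psi_n^{(r)}(a_n^{\mathsf T}u)|\,\min_m\sin(a_n,b_m)\le C_\tau\,\xi .$$

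**Proof.** For each of the $2N-1$ columns $b$ of $A$ and $B$ other than $a_n$, choose a unit vector orthogonal to $b$ whose inner product with $v_n$ is $\sin(a_n,b)$. Contract the difference of the two tensors (2) of order $r$ with these vectors and with $r-2N+1$ copies of $v_n$. Only one term survives, so
$$|\psi_n^{(r)}(a_n^{\mathsf T}u)|\,\ell_n^r\prod_{m\ne n}\sin(a_n,a_m)\prod_m\sin(a_n,b_m)\le\xi .$$
At most one factor of the last product is smaller than $\tau/2$. □

Put
$$\eta_n=\sup_{|t|\le1/2}|\psi_n^{(r)}(t)|,\qquad\omega_n=\max_{d\le k<r}|\kappa_k(s_n)|.$$
Taylor's formula and H3 give $\delta\le2\omega_n+\eta_n$. Therefore
$$\eta_n\ge\delta/2\quad\text{or}\quad\omega_n\ge\delta/4. \tag{4}$$

**Lemma 5.** *Assume H2, and let $\omega_n\ge\delta/4$ with $\delta$ small.*

*(i) We have $\eta_n\ge\exp(-CR^2\log R)$.*

*(ii) Under H4, there is a constant $C_1$ such that $\sup_{|t|\le\rho}|\psi_n^{(r)}(-\jmath t)|\ge\rho^{2-r}$ for $\rho=C_1R$.*

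**Proof.** Part (i) is proved in Appendix A.1. For (ii), let $\eta^*$ denote the supremum. By H4 and Jensen's inequality, $-|t|\le\psi_n(-\jmath t)\le t^2+1$. The Taylor polynomial $\sum_{k<r}\kappa_kt^k/k!$ is thus bounded by $2\rho^2+\eta^*\rho^r$ on $[-\rho,\rho]$.

Rescale this interval to $[-1,1]$ and use the equivalence of norms on polynomials of degree less than $r$. This gives $|\kappa_k|\le C\rho^{2-k}(1+\eta^*\rho^{r-2})$, and hence
$$\delta/4\le C\rho^{2-d}(1+\eta^*\rho^{r-2}).$$
Choose $\rho$ so that $C\rho^{2-d}=\delta/8$. □

**Proof of the upper bounds in Theorem 1(b,c).** Choose $\tau$ so that $A$ is $\tau$-separated with probability at least $0.95$. Let $\mathcal C$ consist of all admissible $\tau$-separated mixtures.

If every $a_n$ is within $h$ of some $b_m$, then $\operatorname{dist}(A,B)\le2h/\tau$. Indeed, the matching is injective when $h<\tau/2$, and the bound is trivial otherwise.

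By (4) and Lemmas 4 and 5(i), we may apply (3) on $\Omega_0$ with $K=e^{CR^2\log R}$ and $\zeta=C$. Under H4, Lemma 5(ii) lets us apply it on $\Omega_\rho$ with $K=C\rho^{r-2}$ and $\zeta=e^{C\rho^2}$. □

This proof works for every $N$ and every fixed $\tau$-separated matrix, with constants depending on $\tau$.

## 4. Quadratic cost below the cumulant bound

Throughout this section, $(d,P,N)$ is as in Theorem 1(a) and $\Omega=\Omega_0$.

Generic uniqueness of a tensor decomposition does not suffice here. Different sources may be visible at different orders, and a strongly non-Gaussian source may mask a weak one. We therefore combine several orders into one tensor, and prove uniqueness modulo small perturbations of any subset of the columns.

### 4.1. Description of the algorithm

For $v\in\mathbb C^P$, let $\mathcal T(v)=\{v^{d-1}e:\ e\in\mathbb C^P\}$. This is the image of the differential of $v\mapsto v^d$, and it has dimension $P$ if $v\ne0$. Write $V=(v_1,\dots,v_N)$ and $\mathcal T_I=\sum_{n\in I}\mathcal T(v_n)$.

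**Theorem 6** ([15] and [16, Theorem 1.2]). *Every $V$ in a nonempty Zariski open subset of $(\mathbb C^P)^N$ has the following property.*

*(G) The sum of the spaces $\mathcal T(v_n)$ has dimension $NP$. It contains $\mathcal T(b)$, $b\ne0$, only if $b$ is collinear with some $v_n$.*

The cited statements are in dual form: a hypersurface of degree $d$ is singular at $b$ exactly when its equation annihilates $\mathcal T(b)$.

Property (G) is invariant under rescaling of the $v_n$. So there is a nonzero polynomial $D_0$, homogeneous in each $v_n$, such that $D_0(V)\ne0$ implies (G).

The next lemma adapts the tangent space argument behind generic identifiability [16].

**Lemma 7.** *Let $I,J\subset\{1,\dots,N\}$ be disjoint, with $J\neq\emptyset$. There is a nonzero polynomial*
$$D_{IJ}(\beta,V)=\sum_{\mathbf p}D_{\mathbf p}(V)\,\beta^{\mathbf p},\qquad\beta=(\beta_n)_{n\in J},$$
*homogeneous in $\beta$, with each $D_{\mathbf p}$ nonzero and homogeneous in each $v_n$, that has the following property. If $D_{IJ}(\beta,V)\ne0$ and*
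$$\sum_{n\in J}\beta_nv_n^d-\sum_{m=1}^{|J|}b_m^d\in\mathcal T_I,\qquad b_m\in\mathbb C^P, \tag{5}$$
*then every $v_n$, $n\in J$, is collinear with a nonzero $b_m$.*

**Proof.** Call $(\beta,V)$ bad if some $b$ satisfies (5) but not the conclusion. The bad set is constructible. Suppose that it is Zariski dense.

We can then fix the $v_n$, $n\notin J$, so that a dense set of the remaining variables is bad, satisfies (G), and has all $\beta_n\ne0$. By generic smoothness, on some small open set of these variables the offending $b$ can be chosen as a holomorphic function of them.

The space $\mathcal T_I$ is now fixed. Differentiating (5) with respect to the $v_n$, $n\in J$, gives
$$\mathcal T_{I\cup J}\subset\mathcal T_I+\sum_m\mathcal T(b_m).$$
The left side has dimension $(|I|+|J|)P$, and the right side has at most that dimension. So the two sides are equal, the sum on the right is direct, and no $b_m$ vanishes.

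By (G), each $b_m$ is collinear with some $v_n$, and $n\in I\cup J$. Since the sum is direct, these indices are distinct and lie outside $I$. They therefore exhaust $J$, a contradiction.

The ideal of the bad set is thus nonzero. It is invariant under $\beta\mapsto\lambda\beta$, and under each rescaling $v_n\mapsto\lambda v_n$, accompanied by $\beta_n\mapsto\lambda^{-d}\beta_n$ if $n\in J$. Take for $D_{IJ}$ a nonzero element of the ideal that is homogeneous for all these actions. □

To a mixture we attach the weights
$$\beta_n=\sum_{k=d}^{r-1}\kappa_k(s_n)\,\ell_n^k\,v_{1n}^{k-d},$$
where $v_{1n}$ is the first entry of $v_n$. By (2), the tensor $\sum_n\beta_nv_n^d$ is the sum over $k$ of $\jmath^{-k}\nabla^k\Psi_x(0)$, contracted $k-d$ times with the first basis vector. Hence, for two mixtures,
$$\Big\|\sum_n\beta_nv_n^d-\sum_m\beta'_m(v'_m)^d\Big\|\le r\xi. \tag{6}$$

We run algorithm DM on the class $\mathcal C_\tau$ of mixtures that satisfy H1–H3 and:

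**C1** $|D_0(V)|\ge\tau$.

**C2** $|\beta_n|\ge\tau\omega_n$ for every $n$.

**C3** $|D_{IJ}(\beta,V)|\ge\tau\max_{\mathbf p}|\beta^{\mathbf p}|$ for all $I,J$, where $\mathbf p$ ranges over the exponents occurring in $D_{IJ}$.

**Lemma 8.** *There is $\tau>0$ such that, for every fixed choice of source laws, C1–C3 hold with $\nu$-probability at least $0.95$.*

**Proof.** Write $\beta_n=\omega_ng_n$, where
$$g_n=\sum_{k=d}^{r-1}\gamma_{nk}\ell_n^kv_{1n}^{k-d},\qquad\max_k|\gamma_{nk}|=1 .$$
The normalized coefficients are arbitrary if $\omega_n=0$. Let $\mathcal F$ be the family of functions of $A$ consisting of $D_0(V)$, all such $g_n$, and, for each $I,J$, all functions
$$\sum_{\mathbf p}\lambda_{\mathbf p}D_{\mathbf p}(V)g^{\mathbf p},\qquad\max_{\mathbf p}|\lambda_{\mathbf p}|=1 .$$
This family is compact in the uniform norm. Its members are real analytic on the connected set defined by H1.

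No member vanishes identically. For the last type, choose $\mathbf p$ with $\lambda_{\mathbf p}\neq0$, and real unit vectors with $D_{\mathbf p}(V)\ne0$ and all $v_{1n}\ne0$. Each $g_n$ is then a nonconstant polynomial in $\ell_n$. As the lengths vary, $g$ covers an open set, on which a nonzero polynomial cannot vanish.

Each member therefore has a null zero set. By compactness,
$$\sup_{f\in\mathcal F}\nu\{|f|\le h\}\to0\quad\text{as }h\to0 .$$
This settles C1 and C2.

For C3, put $\mu=\max_{\mathbf p}\omega^{\mathbf p}$. If $\mu=0$, both sides of C3 vanish. Otherwise $D_{IJ}/\mu\in\mathcal F$, while $\max_{\mathbf p}|\beta^{\mathbf p}|\le C\mu$ because $|g_n|\le r$. A finite union bound concludes. □

### 4.2. Stability

**Theorem 9.** *Any two mixtures in $\mathcal C_\tau$ satisfy $\operatorname{dist}(A,A')\le C_\tau\,\xi/\delta$.*

**Proof.** Otherwise there is a sequence of pairs, along which $\delta$ may vary, with
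$$\xi/(\delta\operatorname{dist}(A,A'))\to0 .$$
In particular $\xi=o(\delta)$. We pass to subsequences freely. Let $V\to\bar V$ and $V'\to\bar V'$. By C1, both limits satisfy (G), and the columns of each matrix are uniformly separated.

Let $I$ be the set of $n$ such that $\bar v_n$ is collinear with a column of $\bar V'$, and define $I'$ symmetrically. For $n\in I$, let $\tilde v_n$ be the corresponding column of $V'$, with its sign chosen so that $\tilde v_n\to\bar v_n$. Put
$$q_n=\frac{v_n^d-\tilde v_n^d}{|v_n-\tilde v_n|}.$$
If $v_n=\tilde v_n$, take instead $q_n=d\,v_n^{d-1}e$ for any unit $e\perp v_n$.

Then $(\tilde v_n^d,q_n)\to(\bar v_n^d,\,d\,\bar v_n^{d-1}e_n)$ for some unit $e_n\perp\bar v_n$. By (G), these $2|I|$ limits are linearly independent. For arbitrary complex $\gamma_n,\gamma_n'$,
$$\sum_{n\in I}(\gamma_nv_n^d-\gamma'_n\tilde v_n^d)=\sum_{n\in I}\big[(\gamma_n-\gamma_n')\,\tilde v_n^d+\gamma_n|v_n-\tilde v_n|\,q_n\big]. \tag{7}$$
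Far enough along the sequence, the coefficients on the right are therefore bounded by a constant times the norm of the left side.

*Step 1: all columns are matched.* Suppose that some $n\notin I$. Lemma 4 gives $\eta_n=O(\xi)=o(\delta)$. By (4) and C2, $|\beta_n|\ge\tau\delta/4$ eventually.

Let $\mu$ be the largest of the numbers $|\beta_n|$, $n\notin I$, and $|\beta'_m|$, $m\notin I'$. Then $\xi/\mu\to0$. After division by $\mu$, these unmatched weights converge to limits $\bar\beta_n,\bar\beta'_m$. Let $J,J'$ index the nonzero limits. They are not both empty.

Divide (6) by $\mu$. Its unmatched part is bounded, hence so is its matched part. By (7), the latter converges to an element of $\sum_{n\in I}\mathcal T(\bar v_n)$. Thus
$$\sum_{n\in J}\bar\beta_n\bar v_n^d-\sum_{m\in J'}\bar\beta'_m(\bar v'_m)^d\in\sum_{n\in I}\mathcal T(\bar v_n).$$

This relation is symmetric in the two mixtures, so we may assume $|J|\ge|J'|$. Condition C3 is homogeneous in $\beta$ and passes to the limit:
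$$|D_{IJ}(\bar\beta,\bar V)|\ge\tau\max_{\mathbf p}|\bar\beta^{\mathbf p}|>0 .$$
Apply Lemma 7 with $b_m=(\bar\beta'_m)^{1/d}\bar v'_m$, padded with zero vectors. It shows that the columns indexed by $J$ are matched, a contradiction.

*Step 2: the rate.* Now $I=\{1,\dots,N\}$. Apply (7) to the difference of the two tensors (2) of order $d$. This gives
$$\ell_n^d\,|\psi_n^{(d)}(a_n^{\mathsf T}u)|\,|v_n-\tilde v_n|=O(\xi)$$
uniformly in $u\in\Omega_0$. By H3, for each $n$ we can choose $u$ so that the derivative has modulus at least $\delta$. Hence $\operatorname{dist}(A,A')=O(\xi/\delta)$, contrary to the choice of the sequence. □

Lemma 8, Theorem 9 and (3) prove the upper bound in Theorem 1(a). The matching lower bound is a two-point argument, given in Appendix A.3.

## 5. Exponential cost above the cumulant bound

No random variable has second c.f. $-t^2/2+\theta(\jmath t)^d$ with $\theta\ne0$ [8]. However, one can come exponentially close.

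**Lemma 10.** *For small $\theta>0$, define $\rho$ by $d(d-1)\theta(2\rho)^{d-2}=1/10$. There is a random variable $Y$, symmetric if $d$ is even, such that*
$$EY^2\le2,\qquad Ee^{Y^2/8}\le3/2,\qquad\kappa_d(Y)\ge\theta,$$
*and*
$$\big|Ee^{\jmath tY}-e^{-t^2/2+\theta(\jmath t)^d}\big|\le Ce^{-c\rho^2}\qquad(|t|\le\rho). \tag{8}$$
*The approximating function has modulus at most $1$ on this interval.*

The proof is in Appendix A.2. Take $\theta=4^d\delta$, so that $\rho$ is a constant multiple of $R$. With independent copies $Y_n$ of $Y$ and independent standard Gaussians $G_n$, define
$$s_n=\alpha_nY_n+(1/2-\alpha_n^2)^{1/2}G_n,\qquad1/4<\alpha_n<1/2 .$$
Then $Es_n^2\le3/4$ and $\kappa_d(s_n)\ge\delta$. Since $s_n^2\le(Y_n^2+G_n^2)/2$, we also have $Ee^{s_n^2/4}\le\frac32\sqrt{4/3}<2$. So H2–H4 hold.

Let $z=(A,\alpha,\Sigma)$, with $\Sigma$ fixed at $0$ in the noiseless case. Let $p_z$ be the density of $x$, and put
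$$S(z)=\Big(\tfrac12AA^{\mathsf T}+\Sigma,\ \sum_n\alpha_n^da_n^d\Big).$$
The next lemma says that the data carry almost no information on $z$ beyond $S(z)$.

**Lemma 11.** *Let $z(y)$ be a curve, defined on an interval of fixed length, with bounded first and second derivatives. Suppose that $S$ is constant and $AA^{\mathsf T}\succeq\tau I$ along it. Then*
$$\big\|\sqrt{p_{z(y)}}-\sqrt{p_{z(y')}}\big\|_2\le Ce^{-cR^2}|y-y'|,$$
*where the constants also depend on $\tau$, the length and the derivative bounds.*

**Proof.** The observation is $\sum_n\alpha_nY_na_n$ plus an independent Gaussian vector with covariance
$$\Gamma=\Sigma+\sum_n(1/2-\alpha_n^2)a_na_n^{\mathsf T}\succeq\tau I/4 .$$
For $|u|\le\rho$, (8) shows that $\Phi_x(u)$ is within $Ce^{-c\rho^2}e^{-\tau|u|^2/8}$ of
$$\exp\Big(-\tfrac12u^{\mathsf T}(\tfrac12AA^{\mathsf T}+\Sigma)u+\theta\jmath^d\sum_n\alpha_n^d(a_n^{\mathsf T}u)^d\Big).$$
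This expression depends only on $S(z)$. For $|u|>\rho$, we have $|\Phi_x(u)|\le e^{-\tau|u|^2/8}$. By Plancherel's theorem, any two densities $p,p'$ on the curve satisfy $\|p-p'\|_2\le Ce^{-cR^2}$.

Second moments are bounded, so for every $b>0$,
$$\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1\le Cb^{P/2}\|p-p'\|_2+Cb^{-2}.$$
Optimizing $b$ gives $H:=\sup\|\sqrt p-\sqrt{p'}\|_2\le Ce^{-cR^2}$.

Let dots denote derivatives in $y$, and let $f$ be the Gaussian density of $x$ given $(Y_n)$. Then
$$\dot p/p=E[\dot f/f\mid x],\qquad\ddot p/p=E[\ddot f/f\mid x].$$
The ratios $\dot f/f$ and $\ddot f/f$ are polynomials in $(x,Y_1,\dots,Y_N)$ of degree at most four, with bounded coefficients. By Jensen's inequality, $\dot p/p$ and $\ddot p/p$ have bounded fourth moments. Therefore
$$\partial_y^2\sqrt p=\Big(\frac{\ddot p}{2p}-\frac{\dot p^2}{4p^2}\Big)\sqrt p$$
is bounded in $L^2$. Taylor's formula with step $h$ gives $\|\partial_y\sqrt p\|_2\le H/h+Ch$. Take $h=e^{-cR^2/2}$ and integrate in $y$. □

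**Proof of the lower bounds in Theorem 1(b,c).** Independently of $A$, draw $\alpha$ uniformly. In the noisy case, also draw $\Sigma$ uniformly from $\{0\prec\Sigma\prec I\}$. Then $z$ has a bounded density. An estimator as in the definition of $T^*_{\rm sg}$ succeeds with average probability at least $0.9$.

*Step 1: for almost every $z$, some vector in $\ker dS$ moves a column direction.* Use the coordinates $v_n$, $\sigma_n=\ell_n^2$ and $\gamma_n=\alpha_n^d\ell_n^d$. In these coordinates,
$$S=\Big(\tfrac12\sum_n\sigma_nv_n^2+\Sigma,\ \sum_n\gamma_nv_n^d\Big).$$
For generic $V$, the tensors $v_n^k$ span a space of dimension $\min(N,L_k)$.

In the noisy case, $\Sigma$ can compensate any change of the first component. The differential of the second component, in the variables $(V,\gamma)$, has a kernel of dimension at least $NP-L_d$. The part of this kernel that fixes $V$ has dimension $(N-L_d)_+$, which is smaller.

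In the noiseless case, the same comparison reads
$$N(P+1)-L_d-L_2>(N-L_d)_++(N-L_2)_+ .$$
For $N\le L_2$, this is the additional assumption in (c). For $L_2<N\le L_d$, it is $NP>L_d$. For $N>L_d$, it is $P>1$.

*Step 2: local coordinates.* Near almost every $z$, the matrix $A$ has full rank, its first row has no zero, and $dS$ has constant rank. By Step 1, some ratio $y=A_{in}/A_{1n}$ has a differential that is independent of $dS$.

The constant rank theorem gives a closed coordinate box around $z$ in which $y$ is one coordinate and $S$ depends only on the others. Finitely many such boxes cover probability $0.9$. They do not depend on $\delta$, $\varepsilon$ or $T$. Lemma 11 applies uniformly to their segments in the direction $y$.

*Step 3: the success probability.* Let $1\le m\le1/\varepsilon$. Cut each such segment into at most $C/(m\varepsilon)$ cells of length at most $m\varepsilon$.

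The total variation distance between $T$-fold products is at most $\sqrt T\,\|\sqrt p-\sqrt{p'}\|_2$. So within a cell, all the laws of the sample are within
$$\Delta=C\sqrt T\,m\varepsilon\,e^{-cR^2}$$
of a single law.

On the box, $y$ is a Lipschitz function of the direction of $a_n$. A given estimate can therefore succeed only for $y$ in $N$ intervals of length $C\varepsilon$. The integral of the success probability over a cell is thus at most $C\varepsilon+m\varepsilon\Delta$.

Sum over cells, integrate the other coordinates, and sum over boxes. We obtain
$$0.9\le0.1+C/m+C\Delta .$$
Fix $m$ so that $C/m\le0.1$. For $\varepsilon\le1/m$ it follows that $\Delta\ge c$. For small $\delta$, this gives $T\ge e^{cR^2}/\varepsilon^2$. □

## 6. Concluding remarks

In the model of Section 2, we have established the following.

(i) Strictly below the cumulant bound, three sizes excepted, the joint use of derivatives of several orders achieves the optimal cost $\delta^{-2}\varepsilon^{-2}$.

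(ii) Above the bound, the matrix remains identifiable, but the worst-case cost of every estimator is exponential in $\delta^{-2/(d-2)}$.

(iii) Derivatives near the origin, as used in [5], attain this exponent up to a logarithmic factor. For sub-Gaussian sources, imaginary arguments of size $\delta^{-1/(d-2)}$ remove that factor.

The lower bounds concern the worst source laws. They do not say that a particular alphabet, such as BPSK, is hard to identify.

Several questions are not settled here:

- the case $NP=L_d$ and the three exceptional sizes;
- the noiseless sizes with $NP>L_d$ and $N(P+1)\le L_d+L_2$;
- whether the logarithm is necessary without H4;
- whether (a) survives when the source laws may depend on $A$;
- the growth of the constants with $P$ and $N$, and the computational cost.

## Appendix A

### A.1. Proof of Lemma 5(i)

We make quantitative the classical argument based on the ridge property of analytic c.f.'s [19]. Drop the index $n$, center $s$, and assume $\eta\le1$. Let $\varphi$ be the c.f. of $s$, and put $K(z)=\sum_{k=2}^{r-1}\kappa_kz^k/k!$. By Taylor's formula,
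$$|\varphi(t)-e^{K(\jmath t)}|\le2\eta\qquad(|t|\le1/2). \tag{9}$$

*The polynomial $K$ violates the ridge property.* Let $h(z)=\sum_{k=3}^{r-1}h_kz^k/k!$ have real coefficients, with $\max|h_k|=1$. Then $\operatorname{Re}h(z)>h(\operatorname{Re}z)$ at some point of the unit disc. Indeed, if $h_k$ is the first nonzero coefficient, take $z$ small with argument $2\pi/k$ if $h_k>0$, and $\pi/k$ if $h_k<0$. By compactness, the largest such gap on the closed disc is at least some $\gamma>0$ depending only on $r$.

Fix a constant $\Lambda\ge\max(1,2/\gamma)$ that exceeds the bounds on the $|\kappa_k|$ implied by H2. Define $\rho$ by
$$\max_{3\le k<r}|\kappa_k|\rho^{k-2}=\Lambda .$$
Since $\omega\ge\delta/4$, we have $1\le\rho\le CR$. Moreover, $K(\rho z)=\rho^2(\kappa_2z^2/2+\Lambda h(z))$, with $h$ as above and $0\le\kappa_2\le1$. Hence $|K|\le C\rho^2$ on $|z|\le8\rho$, and there are reals $a,b$ with $|a+\jmath b|\le\rho$ and
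$$\operatorname{Re}K(a+\jmath b)\ge K(a)+1. \tag{10}$$

*Extrapolation.* Take equally spaced nodes $t_0=-1/4,\dots,t_m=1/4$, with Lagrange polynomials $\lambda_i$. For $|z|\le\rho$,
$$\sum_i|\lambda_i(z)|\le\sum_i\frac{(2\rho)^m(2m)^m}{i!\,(m-i)!}\le(8e\rho)^m .$$
For an entire function $f$, apply Hermite's remainder formula on the circle of radius $4\rho$. It bounds the interpolation error on $|z|\le\rho$ by $3^{-m}\max_{|z|\le4\rho}|f|$, because $(\rho+1/4)/(4\rho-1/4)\le1/3$.

Apply this in each variable to $e^{K(\jmath(z-z'))}$, and put $U_z=\sum_i\lambda_i(z)e^{\jmath t_is}$. Together with (9), we obtain, for $|z|,|z'|\le\rho$,
$$\big|E\,U_z\overline{U_{z'}}-e^{K(\jmath(z-\overline{z'}))}\big|\le e_0:=3^{1-m}e^{C\rho^2}+2\eta(8e\rho)^{2m}.$$

Take $z=(b-\jmath a)/2$ and $z'=(-b-\jmath a)/2$. The Cauchy–Schwarz inequality gives
$$|e^{K(a+\jmath b)}|-e_0\le e^{K(a)}+e_0 .$$
By (10), $2e_0\ge e^{-C\rho^2}$. Choose $m=\lceil C'\rho^2\rceil$, with $C'$ so large that the first term of $e_0$ is at most $e^{-C\rho^2}/4$. Then $\eta\ge\exp(-C''\rho^2\log(8e\rho))$, which proves the claim. □

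### A.2. Proof of Lemma 10

We truncate a Fourier integral and prove positivity by the saddlepoint method [20]. Put $q(z)=z^2/2+\theta z^d$. On $|z|\le2\rho$ we have $|q''-1|\le0.1$ and $|q'''|\le C/\rho$. Hence, for real $|\sigma|,|t|\le\rho$,
$$0.45\sigma^2\le q(\sigma)\le0.55\sigma^2,\qquad\operatorname{Re}q(\sigma+\jmath t)\le q(\sigma)-0.45t^2. \tag{11}$$
In particular $|e^{q(\jmath t)}|\le1$. Define
$$f(x)=\frac1{2\pi}\int_{-\rho}^{\rho}e^{q(\jmath t)-\jmath tx}\,dt .$$
This function is real, and it is even if $d$ is even.

Let $|\sigma|\le\rho/2$ and $\sigma x\ge0$. Shift the contour and bound the two horizontal segments by (11). This gives
$$f(x)=\frac1{2\pi}\int_{-\rho}^{\rho}e^{q(\sigma+\jmath t)-(\sigma+\jmath t)x}\,dt+\mathcal E,\qquad|\mathcal E|\le e^{-0.3\rho^2}\min(\rho,1/|x|). \tag{12}$$

*The range $|x|\le\rho/4$.* Choose $\sigma$ with $q'(\sigma)=x$. Then $|\sigma|\le\rho/3.6$, and $\sigma$ minimizes $q(\sigma)-\sigma x$ on $[-\rho,\rho]$. By (11),
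$$-x^2/1.8\le q(\sigma)-\sigma x\le-x^2/2.2 .$$
After division by $e^{q(\sigma)-\sigma x}$, the integrand in (12) equals $\exp(-q''(\sigma)t^2/2+O(|t|^3/\rho))$ and is dominated by $e^{-0.45t^2}$. The term $\mathcal E$ is negligible, because $x^2/1.8\le\rho^2/28$. Thus, uniformly on this range as $\theta\to0$,
$$f(x)=e^{q(\sigma)-\sigma x}\big[(2\pi q''(\sigma))^{-1/2}+o(1)\big].$$
So $0<f(x)\le Ce^{-x^2/2.2}$ there, and $f$ tends pointwise to the standard Gaussian density.

*The range $|x|>\rho/4$.* Take $\sigma=\operatorname{sign}(x)\rho/4$ in (12). Then
$$|f(x)|\le Ce^{-0.1\rho|x|}+e^{-0.3\rho^2}/|x| .$$
The $L^2$ norm of $f$ on this range is therefore at most $Ce^{-c\rho^2}$.

*The variable $Y$.* Let $f_0=f\,1_{|x|\le\rho/4}$. By Plancherel's theorem, the function
$$t\mapsto\int f_0(x)e^{\jmath tx}dx-e^{q(\jmath t)}$$
has norm at most $Ce^{-c\rho^2}$ in $L^2[-\rho,\rho]$. It is bounded and Lipschitz, uniformly in $\theta$. So its supremum is at most a constant times the power $2/3$ of that norm.

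In particular, $\int f_0=1+O(e^{-c\rho^2})$. Let $Y$ have density $f_0/\int f_0$. Then (8) holds. By dominated convergence, $EY^2\to1$ and $Ee^{Y^2/8}\to\sqrt{4/3}$.

Finally, on $[-1/2,1/2]$ the function $\log Ee^{\jmath tY}-q(\jmath t)$ is $O(e^{-c\rho^2})$ and has a bounded derivative of order $d+1$. A finite difference of step $h$ bounds its $d$th derivative at $0$ by $C(e^{-c\rho^2}h^{-d}+h)$. For $h=e^{-c\rho^2/(d+1)}$, this is $o(\theta)$. Hence $\kappa_d(Y)=d!\,\theta+o(\theta)\ge\theta$. □

### A.3. The lower bound in Theorem 1(a)

Let $G$ be standard Gaussian, with density $g$. Choose $h$ equal to a polynomial of degree at most $d$ on $[-1,1]$, and zero elsewhere, such that $E\,h(G)G^k$ is $0$ for $0\le k<d$ and $1$ for $k=d$. It is even if $d$ is even.

Let each $\sqrt2\,s_n$ have density $(1+\theta h)g$, with $\theta=2^{d/2}\delta$. Then $\kappa_d(s_n)=\delta$, and H2–H4 hold for small $\delta$.

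Draw $\Sigma$ uniformly from $\{I/2\prec\Sigma\prec I\}$, independently of $A$. Let $Q$ be the rotation by the angle $K\varepsilon$ in the first coordinate plane, and put
$$A'=QA,\qquad\Sigma'=\Sigma+\tfrac12(AA^{\mathsf T}-A'A'^{\mathsf T}).$$
This map preserves volume and tends to the identity as $\varepsilon\to0$. So the law of $(A',\Sigma')$ tends in total variation to that of $(A,\Sigma)$.

Take $K$ large, and then $\varepsilon$ small. With probability at least $0.98$, we have $I/2\prec\Sigma'\prec I$ and $\operatorname{dist}(A,A')>2\varepsilon$. If an estimator succeeds with average probability $0.9$, its success probabilities at some such pair must sum to at least $1.7$. The two success events are disjoint, so the two laws of the sample are at total variation distance at least $0.7$.

On the other hand, both mixtures have the same covariance. The density of $x$ relative to the centered Gaussian with that covariance is
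$$E\Big[\prod_n(1+\theta h(G_n))\ \Big|\ AG/\sqrt2+w=x\Big],$$
where $G=(G_n)$ is now a standard Gaussian vector. The product is uniformly $1+O(\delta)$.

The conditional law of $G$ is Gaussian, with covariance at least $I/(N+1)$. Its versions for the two mixtures differ in total variation by at most $C(1+|x|)\varepsilon$. The two relative densities thus exceed $1/2$ and differ by at most $C(1+|x|)\delta\varepsilon$.

Hence $\|\sqrt p-\sqrt{p'}\|_2\le C\delta\varepsilon$, and $0.7\le C\sqrt T\,\delta\varepsilon$. □

The sources used here and in Section 5 satisfy $\kappa_d\ge\delta$, and they are symmetric for even $d$. This proves the last sentence of Theorem 1.
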